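# An Exact Product Law for Online Coordinated Cloud-Edge Scrubbing

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the online problem of Zhou et al., in which $n$ suspicious flows are scrubbed at a local edge or at one of $m$ cloud centers, and each new route incurs a switching cost. The known competitive ratio grows with $n$ and with ratios between costs. We determine the best ratio that holds for all $n$, horizons, and nonnegative prices. Suppose the edge holds at most $k\ge1$ active flows at a time; the original formulation has $k=1$. If every flow has switching-cost vector $c$, the optimal randomized ratio against an oblivious adversary is exactly $(k+1)\rho(c)$, where $\rho(c)$ is the optimal ratio for routing one flow. In the worst case over $c$, this equals $(k+1)(\ln m+\ln\ln m+\Theta(1))$, and a polynomial-time algorithm attains this form for arbitrary switching costs. The optimal deterministic ratio is exactly $2m(k+1)$. If flows share the edge and the algorithm has $1+\gamma$ times the benchmark's capacity, with $0<\gamma\le1$, the randomized ratio is exactly $(1+1/\gamma)\rho(c)$. No finite prediction window improves these worst-case ratios. The randomized lower bounds let $n$ grow, and the extension with a waste penalty is not treated.

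**Index Terms**—DDoS mitigation, cloud scrubbing, edge scrubbing, online optimization, switching cost, competitive analysis

## 1 Introduction

An enterprise under a Distributed Denial-of-Service (DDoS) attack can filter suspicious traffic on its own premises or divert it to cloud scrubbing centers. The edge has limited capacity. The centers charge time-varying prices, and each diversion requires a new route. Zhou et al. [1] formulated the resulting online scheduling problem $\mathbf P$. With or without predictions, their main result is the competitive ratio

$$r_1r_2+M,\qquad r_1=2+(1+m\varepsilon)\ln(1+1/\varepsilon).$$

Here $\varepsilon>0$ is a parameter and $M$ is an input-dependent penalty constant. The rounding loss $r_2$ is at least $4n$ and grows without bound as prices or volumes spread out.

Removing these dependencies raises three difficulties. First, rounding must preserve a capacity constraint in every slot without disturbing routes too often. Second, the choice of which flows leave the edge interacts with the choice of where they go. Third, a matching lower bound must force both kinds of mistakes against one offline schedule.

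Existing results do not settle these questions. They give fractional solutions, lose factors that grow with the horizon, or treat only one of the two choices. Section 2 discusses them.

In this paper, we first separate the two choices. A deterministic coordinator decides which flows must leave the edge, and a separate router decides where each flow goes. If the edge holds at most $k$ active flows, coordination multiplies the routers' ratio by $k+1$. For $\mathbf P$, this gives a polynomial-time algorithm with ratio

$$2(r_1-1),$$

which is $2(\ln m+\ln\ln m+2+o(1))$ for a suitable $\varepsilon$.

We next prove that this separation loses nothing. For every switching-cost vector, no algorithm beats $k+1$ times the single-flow optimum once there are enough flows. This holds even with unlimited computation and any finite prediction window.

We then evaluate the worst-case single-flow optimum up to an additive $1+o(1)$, and we find the deterministic ratio exactly. For the six centers used in the experiments of [1], the optimal worst-case randomized ratio for $\mathbf P$ lies between $7.3$ and $9.7$, and the deterministic ratio is $24$.

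Finally, we show that spare edge capacity removes the dependence on $k$, and we determine the exact trade-off.

## 2 Related Work

**Online Optimization with Switching Costs:** Buchbinder et al. [2] introduced the regularization for fractional covering that [1] uses. Shi et al. [3] combined it with look-ahead, whose benefit depends on the ratio of switching costs to service costs. Gupta et al. [4] obtained integral solutions under matroid constraints, with a ratio that is a product of two logarithms and depends on the horizon or the spread of costs. Bhattacharya et al. [5] gave logarithmic ratios for chasing fractional packing-covering constraints with resource augmentation.

Our guarantees are integral and do not depend on the horizon or the number of flows. Our polynomial-time router applies the method of [2] to one flow at a time, and we claim no novelty for that method.

**Task Systems and Leasing:** Routing one flow is a variant of a metrical task system [6] on a star. Known ratios are $\ln m+O(\log\log m)$ on uniform metrics [7] and $O(\log m)$ on weighted stars [8]. For the related parking permit problem, Coester and Turoczy [9] found the deterministic ratio exactly and the randomized ratio within an additive constant.

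These works have no shared capacity. Our deterministic lower bound adapts the averaging argument used for task systems [6]. Our single-flow lower bound uses widely separated costs, and its recursion is the two-state formula for unfair task systems [10], [11].

**Online Covering:** Raising payments equally on a violated constraint goes back to Bar-Yehuda and Even [12]; Koufogiannakis and Young [13] give a general online version. Lu et al. [14] proved that the randomized ratio of online vertex cover is $2$, by merging components in random orientations. Korman [15] and Levin [16] used product constructions for online set cover, and Doron-Arad and Naor [17] proved a square-root lower bound in the number of sets.

Our coordinator builds on [12], [13], and our merging gadget is a many-class version of the idea in [14]. The new result is that, with service and switching costs, the covering loss and the routing loss multiply exactly.

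## 3 Model and Formulation

### 3.1 System Modeling

**Flows:** There are $n$ flows and slots $t=1,\dots,T$. Flow $j$ has volume $\sigma_{jt}\ge0$. It is *active*, written $\lambda_{jt}=1$, when its volume is positive. Otherwise $\lambda_{jt}=0$.

**Cloud Scrubbing:** Center $i\in\{1,\dots,m\}$ charges $b_{it}\ge0$ per unit of traffic. We call $r_{ijt}=b_{it}\sigma_{jt}$ the *rent*. Setting up a route from flow $j$ to center $i$ costs $c_{ij}>0$, which is known in advance. Write $c_{\cdot j}$ for the switching-cost vector of flow $j$. Initially there are no routes.

**Edge Scrubbing:** The edge has capacity $C_t\ge0$ and unit cost $d\ge0$.

**Prediction Window:** With window $w$, the algorithm sees slots $t,\dots,t+w-1$ before deciding in slot $t$. All our algorithms use $w=1$.

### 3.2 Problem Formulation and Benchmarks

**Problem Formulation:** With $x^+=\max\{x,0\}$, the problem $\mathbf P$ of [1] is

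$$
\begin{aligned}
\min\ &\sum_{j,t}dC_tz_{jt}+\sum_{i,j,t}\big(r_{ijt}y_{ijt}+c_{ij}(y_{ijt}-y_{ij,t-1})^+\big)\\
\text{s.t. }&\lambda_{jt}\le z_{jt}+\sum_i y_{ijt}\le1,\qquad C_tz_{jt}+\sigma_{jt}\sum_i y_{ijt}\ge\sigma_{jt},\\
&\sum_j z_{jt}\le1,\qquad y_{ijt}\in\{0,1\},\qquad z_{jt}\ge0 .
\end{aligned}
$$

An active flow without a route has $z_{jt}=1$, so $\mathbf P$ admits at most one active flow at the edge. We also treat the shared-edge problem $\mathbf K$. There, any flows of total volume at most $C_t$ may use the edge, each at cost $d\sigma_{jt}$. This is the problem $\mathbf{P_u}$ of [1] with zero waste penalty.

**Common Form:** In each slot, a flow is at a center or at location $0$, meaning that it has no route. At location $0$ it pays $\ell_{jt}$, which is $\lambda_{jt}dC_t$ in $\mathbf P$ and $d\sigma_{jt}$ in $\mathbf K$. The set of flows at location $0$ must be *admissible*, that is, allowed by the edge constraint. Subsets of admissible sets are admissible.

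Let $k\ge1$ bound the number of active flows in any admissible set. Then every inclusion-minimal inadmissible set has at most $k+1$ members. For $\mathbf P$, we take $k=1$.

**Competitiveness:** An algorithm is *$R$-competitive* if its expected cost is at most $R\cdot\mathrm{OPT}$ on every input fixed in advance. Our lower bounds for $\mathbf P$ and $\mathbf K$ also hold if an additive constant depending on $n$, $w$, and the other fixed parameters is allowed.

**Single-Flow Problem:** In $\mathbf S(c)$, one flow starts at location $0$ and pays $c_i$ whenever it enters center $i$. Each slot reveals rents $r_{it}\ge0$ and a bit $\chi_t$. Location $0$ is free, but it is forbidden when $\chi_t=1$, which we call a *demand*. We write $\mathrm{opt}$ for the offline optimum. Let $\rho(c)\ge1$ be the infimum of the competitive ratios of randomized algorithms for $\mathbf S(c)$. We call such an algorithm a *router*.

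## 4 Online Algorithms

### 4.1 Algorithm for Coordination

Algorithm 1 keeps a credit $s_{ij}\in[0,c_{ij}]$ for each center and flow, initially zero. Bookkeeping payments $\alpha_{jt}$ raise the credits of flow $j$, and rents lower them. A flow receives a demand when its payment fills one of its credits.

**Algorithm 1: Coordination, in slot $t$**

1. For each $j$, set $g_j=\min_i(c_{ij}-s_{ij}+r_{ijt})$ and $\alpha_{jt}=\beta_{jt}=\min\{\ell_{jt},g_j\}$.
2. While $U=\{j:\alpha_{jt}<g_j\}$ is inadmissible, choose a minimal inadmissible $Q\subseteq U$. Raise $\alpha_{jt}$ equally for all $j\in Q$ until one reaches $g_j$.
3. Set $s_{ij}\leftarrow(s_{ij}+\alpha_{jt}-r_{ijt})^+$ for all $i,j$.
4. Give router $j$ its rents, with a demand exactly when $j\notin U$. Place flow $j$ where its router goes.

Line 2 has at most $n$ iterations, and each $Q$ is found by greedy deletion. The coordinator never reads a router's location. Each router's input is therefore independent of its random choices.

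### 4.2 Algorithms for Routing

Each router below keeps its own credits. Given payments $a_t\ge0$, they evolve by

$$s_{i0}=0,\qquad s_{it}=(s_{i,t-1}+a_t-r_{it})^+.\tag{1}$$

**Algorithm 2: Regularized Fractional Routing**

1. Fix $\varepsilon>0$. Let $\eta=\ln(1+1/\varepsilon)$ and $f(u)=\varepsilon(e^{\eta u}-1)$.
2. In slot $t$, choose the least $a_t\ge0$ for which $y_{it}=f(s_{it}/c_i)$ satisfies $\sum_iy_{it}\ge\chi_t$.

**Algorithm 3: Randomized Rounding, in slot $t$**

1. Let $\pi_i$ be the current probability that the flow is at center $i$. Set $\pi'_i=\min\{\pi_i,y_{it}\}$.
2. If the flow is at $i$, move it to $0$ with probability $1-\pi'_i/\pi_i$. Set $\pi\leftarrow\pi'$.
3. If $\chi_t=1$ and $\sum_i\pi'_i<1$, raise $\pi$ to a probability vector with $\pi\le y_t$. If the flow is at $0$, send it to $i$ with probability $(\pi_i-\pi'_i)/(1-\sum_l\pi'_l)$.

**Algorithm 4: Deterministic Routing, in slot $t$**

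1. Set $a_t=\chi_t\min_i(c_i-s_{i,t-1}+r_{it})$ and update the credits.
2. Leave the current center if its credit is zero.
3. If $\chi_t=1$ and the flow is at $0$, enter a center with $s_{it}=c_i$.

Algorithms 1–4 use polynomially many real operations per slot. Algorithm 2 also solves one monotone scalar equation, in place of the convex program in [1].

## 5 Performance Analysis

### 5.1 Overview

Define

$$\bar\rho(\varepsilon)=1+(1+m\varepsilon)\ln(1+1/\varepsilon),\qquad x_1=\frac1{e-1},\qquad x_{l+1}=\frac{x_l}{1-e^{-x_l}}.$$

**Theorem 1.** *Consider $\mathbf P$ with $k=1$, or $\mathbf K$ with any bound $k\ge1$.*

*(i) There is a $(k+1)\max_j\rho(c_{\cdot j})$-competitive randomized algorithm. Algorithms 1–3 give the ratio $(k+1)\bar\rho(\varepsilon)$ in polynomial time.*

*(ii) For every $c$ and $R<(k+1)\rho(c)$, there is an $n$ such that no randomized algorithm is $R$-competitive on $n$ flows with switching costs $c$, for any finite window.*

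*(iii) We have $1+x_m\le\sup_c\rho(c)\le\bar\rho(\varepsilon)$. Hence, as $m\to\infty$,*

$$1-o(1)\le\sup_c\rho(c)-\ln m-\ln\ln m\le2+o(1).$$

*(iv) For all switching costs, a deterministic polynomial-time algorithm is $2m(k+1)$-competitive. For every $c$, no deterministic algorithm with a finite window does better on $k+1$ flows with switching costs $c$.*

The upper bounds follow from Theorems 2 and 3, with $\varepsilon=1/(m\ln m)$ in (iii). The lower bounds follow from Theorems 4–6 and Section 5.5.

The upper bounds rest on one chain of inequalities. Let $A=\sum_{j,t}\alpha_{jt}$ and $B=\sum_{j,t}\beta_{jt}$. Let $\mathrm{opt}_j$ be the optimum of the input given to router $j$. For $R$-competitive routers and $\kappa=k+1$, we will prove

$$
\begin{aligned}
\mathbb E[\mathrm{ALG}]&\le B+R\textstyle\sum_j\mathrm{opt}_j &&\text{(2a)}\\
&\le B+RA &&\text{(2b)}\\
&\le \kappa R\,\big(B+(A-B)/\kappa\big) &&\text{(2c)}\\
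&\le \kappa R\cdot\mathrm{OPT}. &&\text{(2d)}
\end{aligned}
$$

### 5.2 Analysis of the Coordination Algorithm

**Theorem 2.** *If all routers are $R$-competitive, with $R\ge1$, then Algorithm 1 is feasible and $(k+1)R$-competitive.*

*Proof.* See Appendix A. The same payments bound each router's optimum from above and the global optimum from below.

### 5.3 Analysis of the Routing Algorithms

**Theorem 3.** *For $\mathbf S(c)$, Algorithms 2 and 3 together are $\bar\rho(\varepsilon)$-competitive, and Algorithm 4 is $2m$-competitive. Some router attains $\rho(c)$.*

*Proof.* See Appendix B. The last statement uses compactness, and we claim no running time for that router.

### 5.4 Analysis of Lower Bounds

We first consider $w=1$. The next theorem is stated generally enough to serve Section 6 as well.

**Theorem 4.** *Let $1\le h<q$ be integers and let $R<(q/h)\rho(c)$. Consider inputs in which every flow has switching costs $c$, $d=0$, active flows have unit volume, and each slot has either exactly $q$ active flows or at most one. A lone active flow may use the edge. Of $q$ active flows, the algorithm must send at least one to a center, and the benchmark must send at least $h$. Then, for some $n$, no randomized algorithm is $R$-competitive, even with an additive constant.*

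*Proof.* See Appendix C. We replace each demand of a hard single-flow input by a burst of slots. In expectation, the burst sends almost every flow of the algorithm to a center. One fixed fraction $h/q$ of the flows suffices for all bursts offline.

Taking $q=k+1$, $h=1$, and $C_t=k$ gives the bound in Theorem 1(ii).

**Theorem 5.** *On $k+1$ flows with switching costs $c$, no deterministic algorithm has a ratio below $2m(k+1)$, even with an additive constant.*

*Proof.* See Appendix D.

**Theorem 6.** *For every $m$, $\sup_c\rho(c)\ge1+x_m\ge1+\ln(1+\ln m!)$.*

*Proof.* See Appendix E.

### 5.5 Analysis of Prediction Windows

Insert $w-1$ slots without active flows after every slot of an input. The optimum does not change, and an algorithm with window $w$ sees no later original slot when it decides in an original slot. Keeping only those decisions gives an algorithm with window $1$ whose cost is no larger. Thus Theorems 4 and 5 hold for every finite $w$.

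A better worst-case guarantee from predictions therefore needs a further assumption, such as the bounded cost ratios in [3].

## 6 Using Spare Edge Capacity

When flows are small, $k$ can be large. Suppose that in $\mathbf K$ the algorithm may use capacity $(1+\gamma)C_t$, while the benchmark uses $C_t$.

**Theorem 7.** *Let $0<\gamma\le1$, with no bound on $k$. Then Theorem 1(i) and (ii) hold for this problem with $1+1/\gamma$ in place of $k+1$.*

*Proof.* Change Line 2 of Algorithm 1 as follows. While $U$ has volume above $(1+\gamma)C_t$, raise $\alpha_{jt}$ for all $j\in U$, in proportion to $\sigma_{jt}$, until one reaches $g_j$.

The benchmark keeps volume at most $C_t$ at the edge. Hence at least a fraction $\gamma/(1+\gamma)$ of each raise goes to flows that it holds at centers. Appendix A then applies with $\kappa=1+1/\gamma\ge2$.

For the lower bound, apply Theorem 4 with $h=\lfloor q\gamma/(1+\gamma)\rfloor+1$ and $C_t=q-h$. Then $(1+\gamma)C_t<q$, and $q/h\to1+1/\gamma$ as $q\to\infty$. ∎

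## 7 Concluding Remarks

Among guarantees that hold for all numbers of flows, the optimal ratio for cloud-edge scrubbing is an edge factor times the ratio for routing one flow. Three questions remain open here: the additive gap of $1+o(1)$ in Theorem 1(iii), the best randomized ratio for a fixed number of flows or a fixed horizon, and the case of a positive waste penalty.

## Appendix A: Proof of Theorem 2

A *stay* is a sequence of consecutive slots spent at one center. Its cost is the entry cost plus its rents.

**Lemma 1.** *Suppose that the credits in (1) always satisfy $s_{it}\le c_i$.*

*(a) Every stay costs at least the sum of $a_t$ over its slots.*

*(b) If some $s_{it}=c_i$ at every demand, then $\mathrm{opt}\le\sum_ta_t$.*

*Proof.* By (1), $a_t-r_{it}\le s_{it}-s_{i,t-1}$. Summing over a stay at $i$ bounds the sum of $a_t-r_{it}$ by $c_i$. This proves (a).

For (b), let $t$ be the last demand and choose $i$ with $s_{it}=c_i$. Let $t_0<t$ be the last time with $s_{it_0}=0$. No truncation occurs in (1) for center $i$ during $(t_0,t]$. A stay at $i$ over these slots therefore costs exactly the sum of their payments. Repeat the construction for the demands up to $t_0$. ∎

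In Algorithm 1, the bound $\alpha_{jt}\le g_j$ keeps $s_{ij}\le c_{ij}$. A demand means $\alpha_{jt}=g_j$, which fills some credit. Thus Lemma 1 applies to each flow with $a_t=\alpha_{jt}$.

The flows at location $0$ form a subset of the final set $U$, so the schedule is feasible. Each such flow has $\beta_{jt}<g_j$ and hence pays $\ell_{jt}=\beta_{jt}$. All other costs are router costs, which proves (2a). Lemma 1(b) gives (2b). Inequality (2c) follows from $R+1\le\kappa R$.

For (2d), fix an optimal schedule. By Lemma 1(a), its stays cost at least the sum of $\alpha_{jt}$ over the pairs $(j,t)$ that it places at centers. Every other pair costs $\ell_{jt}\ge\beta_{jt}$. Therefore

$$\mathrm{OPT}\ge B+\sum_{(j,t)\text{ at a center}}(\alpha_{jt}-\beta_{jt}).$$

Each set $Q$ in Line 2 is inadmissible, so this schedule holds one of its at most $k+1$ members at a center. The last sum thus contains at least a fraction $1/\kappa$ of every raise. It is at least $(A-B)/\kappa$. ∎

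## Appendix B: Proof of Theorem 3

**Rounding.** A *fractional router* chooses online a vector $y_t\in[0,1]^m$ with $\sum_iy_{it}\ge\chi_t$. With $y_0=0$, its cost is

$$\sum_{i,t}\big(r_{it}y_{it}+c_i(y_{it}-y_{i,t-1})^+\big).\tag{3}$$

Algorithm 3 serves every demand and maintains $\pi\le y_t$, so its expected rent is at most the rent in (3). It leaves center $i$ in slot $t$ with probability at most $(y_{i,t-1}-y_{it})^+$. Set $y_{T+1}=0$ and count a final departure. Entries then equal departures, and the total decrease of each coordinate equals its total increase. Hence the expected cost is at most (3).

Conversely, the location probabilities of any router form a fractional router of no greater cost.

**Algorithm 2.** If $a_t>0$, then slot $t$ is a demand and $\sum_iy_{it}=1$. Since $f(1)=1$, this gives $s_{it}\le c_i$. If $a_t=0$, no credit increases. Lemma 1(a) now gives $\sum_ta_t\le\mathrm{opt}$.

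By convexity of $f$,

$$c_i(y_{it}-y_{i,t-1})^+\le\eta(y_{it}+\varepsilon)a_t.$$

The switching cost is therefore at most $\eta(1+m\varepsilon)\sum_ta_t$.

When $y_{it}>0$, there is no truncation in (1). Since $f$ is increasing, in every slot

$$r_{it}y_{it}=a_ty_{it}-y_{it}(s_{it}-s_{i,t-1})\le a_ty_{it}-\int_{s_{i,t-1}}^{s_{it}}f(u/c_i)\,du .$$

The integrals telescope to a nonnegative number, so the total rent is at most $\sum_ta_t$. The ratio is thus at most $\bar\rho(\varepsilon)$.

**Algorithm 4.** Again $\sum_ta_t\le\mathrm{opt}$ by Lemma 1(a). Consider a stay at $i$ over $[t_1,t_2]$, and let $t_0<t_1$ be the last time with $s_{it_0}=0$. There is no truncation during $(t_0,t_2]$, and $s_{it_1}=c_i$. Hence the entry cost and the rent are each at most $\sum_{t_0<t\le t_2}a_t$. These intervals are disjoint for different stays at $i$. Summing over centers gives $2m\sum_ta_t$.

**Attainment.** A fractional router assigns a vector from a compact set to each finite input. By Tychonoff's theorem, fractional routers form a compact space. On each input, (3) is continuous. The $R$-competitive fractional routers, for $R>\rho(c)$, thus form nested nonempty closed sets. Rounding a point of their intersection gives a $\rho(c)$-competitive router. ∎

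## Appendix C: Proof of Theorem 4

**Step 1: A hard distribution for one flow.** Call an input *pure* if all its demand slots have zero rents. Call its other slots *rent slots*. Fix $R_0$ with $Rh/q<R_0<\rho(c)$ and $R_0>0$.

We claim that no router is $R_0$-competitive on all pure inputs. Suppose one is, and fix $\delta>0$. Given a general input, replace each demand slot with rents $r$ by $K$ repetitions of a zero-rent demand followed by a rent slot with rents $r/K$. Choose $K$ so that $r_i/K\le\delta c_i$ for all $i$. The optimum does not increase.

Serve the original slot at the location used for a uniformly random one of these $K$ demands. Passing to a subsequence of locations does not increase switching costs. If the locations at the demands are $i_1,\dots,i_K$, the expected rent is $\sum_l r_{i_l}/K$. The simulated router pays the $l$-th term in the following rent slot unless it leaves $i_l$ there. In that case the term is at most $\delta c_{i_l}$, and we charge it to the stay that ends. This gives $\rho(c)\le(1+\delta)R_0$ for every $\delta$, a contradiction.

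By the compactness in Appendix B, some finite set of pure inputs already admits no $R_0$-competitive fractional router. The cost (3) is convex. The minimax theorem therefore gives a distribution $\mathcal D$ on this finite set such that every deterministic router satisfies

$$\mathbb E_{\mathcal D}[\mathrm{cost}]>R_0\,\mu,\qquad \mu=\mathbb E_{\mathcal D}[\mathrm{opt}].\tag{4}$$

Here $\mu>0$, since otherwise there are no demands and doing nothing contradicts (4). Let $H$ be the largest number of demands in an input of $\mathcal D$.

**Step 2: Bursts.** Fix $\delta\in(0,1)$ and put

$$L=\lceil q\ln(2/\delta)\rceil,\qquad N=\lceil4q/\delta^2\rceil,\qquad n=qN^{HL}.$$

We maintain a partition of the flows into equal *blocks*. Each block consists of $q$ equal *classes*, labeled by $\mathbb Z_q$. Initially all classes are singletons. A *merge step* does the following.

1. Arrange the blocks into fixed groups of $N$.
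2. Shift the labels of each block by an independent uniform element of $\mathbb Z_q$.
3. Turn each group into one block by uniting classes with equal labels.
4. For each new block and each choice of one flow from every class, present a slot with exactly those $q$ flows active and all prices zero.

A *burst* consists of $L$ merge steps. There are enough flows for $H$ bursts.

Fix a deterministic algorithm. Call a flow *missed* if it has been at location $0$ in every slot of the current burst so far.

Condition on the history before a merge step, and consider one group. Let $u$ be its fraction of missed flows. Let $u_a$ be that fraction in class $a$ of the merged block, before any new slot is presented. Each $u_a$ has mean $u$ and is an average of $N$ independent variables in $[0,1]$. Hence

$$\mathbb E\big[u-\min_au_a\big]\le\Big(\sum_a\operatorname{Var}u_a\Big)^{1/2}\le\sqrt{q/N}.$$

After the step, some class contains no missed flow. Otherwise one missed flow from each class would have formed a slot with all $q$ active flows at the edge. The new missed fraction is thus at most $u-\min_au_a/q$. Its expectation is at most

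$$(1-1/q)u+\sqrt{q/N}/q .$$

Averaging over groups and iterating, the expected missed fraction at the end of the burst is at most

$$(1-1/q)^L+\sqrt{q/N}\le\delta.\tag{5}$$

**Step 3: The input.** A *phase* resets the blocks, draws an input from $\mathcal D$, and simulates it with fresh shifts. Each demand becomes a burst. Each rent slot with rents $r$ becomes $n$ slots with prices $r$, in which the flows are active one at a time. The phase ends with a *flush*, which simulates one more rent slot with rents $c$. The full input consists of independent phases.

**Step 4: The offline cost.** In each phase, select the classes $0,\dots,h-1$ of every final block. The selected flows comprise exactly $h$ whole classes of every earlier block. They therefore include $h$ of the active flows in every burst slot.

Let the selected flows follow an optimal single-flow schedule and return to $0$ for the flush. Keep all other flows at $0$. The expected cost of a phase is at most $(h/q)n\mu$.

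**Step 5: The online cost.** Charge the algorithm $c_i$ when a flow leaves center $i$, instead of when it enters. This does not increase its total cost.

Fix the earlier phases, the shifts of the current phase, and a flow $j$. Define a router as follows. In a rent slot, use the location of $j$ in its own simulated slot. At a demand, use the first center that $j$ occupies during the burst, or center $1$ if $j$ is missed. This router is deterministic and online, so (4) applies to it.

Apart from misses, its locations form a subsequence of those of $j$ before the flush, and it pays only rents that $j$ pays. Every stay of $j$ at a center $i$ that meets this part of the phase is charged $c_i$ within the phase. Indeed, the stay either ends by the flush slot of $j$ or pays rent $c_i$ in that slot. These charges cover the router's entry costs. Each miss adds at most $2c_{\max}$, where $c_{\max}=\max_ic_i$.

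Summing over flows and using (4) and (5), the algorithm pays at least

$$n\,(R_0\mu-2\delta Hc_{\max})$$

per phase in expectation. For small $\delta$, this exceeds $R(h/q)n\mu$. Thus $\mathbb E[\mathrm{ALG}-R\cdot\mathrm{OPT}]$ grows at least linearly in the number of phases. Averaging over the random bits of a randomized algorithm completes the proof. ∎

## Appendix D: Proof of Theorem 5

Set $d=0$ and $C_t=k$, and proceed in rounds. A round starts with all $k+1$ flows active at unit volume and zero prices. The algorithm must hold some flow $j$ at some center $i$. Now present slots in which only $j$ is active, with price $\delta$ at $i$ and zero elsewhere, until $j$ leaves $i$.

If $j$ never leaves, the algorithm's cost is unbounded while the optimum is bounded. Otherwise, suppose it leaves in the $(g+1)$-th such slot. Charging departures, it pays at least $g\delta+c_i$ in this round.

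For each pair $(i,j)$, consider two offline schedules that hold $j$ at $i$ and all other flows at $0$. The first never moves. The second withdraws $j$ during the priced slots of rounds addressed to $(i,j)$, and restores it at the start of the next round.

Apart from their initial routes, these $2m(k+1)$ schedules together pay at most $(g+1)\delta+c_i$ for the round above. Hence

$$2m(k+1)\,\mathrm{OPT}\le\Big(1+\frac{\delta}{\min_ic_i}\Big)\mathrm{ALG}+2(k+1)\sum_ic_i .$$

Let the number of rounds grow, and then let $\delta\to0$. ∎

## Appendix E: Proof of Theorem 6

Give each center $i$ an independent Poisson process of *shocks* with rate $1/c_i$. Their sizes are independent exponentials with mean $c_i$.

A *cover* partitions a time interval into finitely many pieces and assigns each piece to a center. A piece assigned to $i$ costs $c_i$ plus the sizes of the shocks of $i$ in its interior. Let $Z_c(\tau)$ be the least cost of covering $(0,\tau)$. Its expectation is subadditive and at most $c_1+\tau$, so we may define

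$$\nu(c)=\lim_{\tau\to\infty}\frac{\mathbb EZ_c(\tau)}\tau=\inf_{\tau>0}\frac{\mathbb EZ_c(\tau)}\tau .$$

**Step 1: $\rho(c)\nu(c)\ge1$.** Fix $\delta\in(0,1)$ and process the shocks in $(0,\tau)$ in time order. For a shock of size $X$ at center $i$, present a zero-rent demand. Follow it by

$$G=\left\lceil \frac{X}{-c_i\ln(1-\delta)}\right\rceil$$

rent slots, each charging $\delta c_i$ at $i$ only. Then $\Pr(G\ge g)=(1-\delta)^{g-1}$ and $\delta c_iG\le X+\delta c_i$.

Given a cover, serve each demand at the center used just before the corresponding shock. Withdraw during the rent slots if the piece ends at that shock. This gives $\mathbb E[\mathrm{opt}]\le\mathbb EZ_c(\tau)+\delta m\tau$.

Let $\Lambda=\sum_i1/c_i$, and fix a deterministic router that is at center $i$ at a demand. The following shock hits $i$ with probability $1/(\Lambda c_i)$. If the router would leave in the $g$-th rent slot, its expected rent and departure cost is

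$$\sum_{l<g}\delta c_i(1-\delta)^{l-1}+c_i(1-\delta)^{g-1}=c_i .$$

Never leaving also costs $c_i$ in expectation. Each shock thus costs at least $1/\Lambda$, and the router's expected total is at least $\tau$. Average over random bits, and let $\delta\to0$ and $\tau\to\infty$.

**Step 2: Adding a center.** Suppose $\nu(c)\le v=1/(1+x)$ with $x>0$. Put $x'=x/(1-e^{-x})$ and $v'=1/(1+x')$. We show that

$$\limsup_{\theta\to0}\nu(\theta c,1)\le v'.\tag{6}$$

First allow only the new center, of cost $1$, together with a background option costing $v$ per unit time. Let $W(t)$ be the least cost up to time $t$. Let $W_1(t)$ be the least cost with a piece of the new center left open at $t$. Put $s=W+1-W_1\in[0,1]$.

Between shocks, $W_1$ is constant, and $W$ and $s$ grow at rate $v$ until $s=1$. A shock of size $X$ replaces $W_1$ by $\min\{W_1+X,W+1\}$, and so replaces $s$ by $(s-X)^+$. Define

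$$p(s)=v'\frac{e^{xs}-1}{e^x-1},\qquad \varphi(s)=-p(s)-\int_0^sp .$$

We have $\mathbb E\varphi((s-X)^+)=-\int_0^sp$, because both sides vanish at $0$ and solve $F'=\varphi-F$. Shocks therefore change $\varphi(s)$ at mean rate $p(s)$. Also $p'=xp+1-v'/v$. For $s<1$, the mean growth rate of $W+\varphi(s)$ is thus

$$v(1-p'-p)+p=v'.$$

At $s=1$, it is $p(1)=v'$. Since $\varphi$ is bounded, $\mathbb EW(\tau)=v'\tau+O(1)$.

Fix $\tau$ and an optimal cover of this kind. It has at most $v\tau+1$ maximal background intervals, and they are independent of the old centers' shocks. Cover each of them optimally using the old centers, with costs $\theta c$.

By scaling, an interval of length $l$ has expected cost $\theta\,\mathbb EZ_c(l/\theta)$. For each $\delta>0$, this is at most $(v+\delta)l+O_\delta(\theta)$. Hence $\limsup_{\theta\to0}\nu(\theta c,1)\le\mathbb EW(\tau)/\tau$. Letting $\tau\to\infty$ proves (6).

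**Step 3: Solving the recursion.** For one center, $Z_c=c+\sum\min\{X,c\}$, with the sum over shocks. So $\nu=1-1/e=1/(1+x_1)$. Induction using (6) and the continuity of $x\mapsto x'$ gives $\inf_c\nu(c)\le1/(1+x_m)$. By Step 1, $\sup_c\rho(c)\ge1+x_m$.

For $l\ge2$, we have $x_l>1$ and

$$e^{x_l}\ge e^{x_{l-1}}\Big(1+\frac{x_{l-1}}{e^{x_{l-1}}-1}\Big)=e^{x_{l-1}}+x_l .$$

This first gives $x_l\ge\ln l$, and then $e^{x_m}\ge1+\ln m!$. ∎
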